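# A Short Proof of the Combinatorial 5-Approximation for Scheduling Co-flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A co-flow is a group of data transfers across a switch that counts as finished only when its last transfer is. We consider the offline problem of scheduling co-flows in unit time slots so as to minimize their total weighted completion time. Ahmadi, Khuller, Purohit and Yang gave a deterministic, combinatorial, polynomial time algorithm with approximation ratio 5, and ratio 4 when all release times are zero. We prove both results by one induction that rests on two counting arguments. The simplification comes from ordering the co-flows without looking at their release times, and then bounding the time each spends in the system instead of its completion time. The proof needs no linear program, dual solution, matching theorem or case distinction.

**Keywords:** Co-flow scheduling, Concurrent open shop, Local ratio

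## 1 Introduction

A stage of a parallel computation often cannot begin until all of its input has crossed the network. Chowdhury and Stoica [7] proposed to treat such a group of transfers as a single job, called a co-flow.

The network is a switch with $m$ input ports and $m$ output ports. Each co-flow $j \in \{1,\dots,n\}$ has a rational weight $w_j \ge 0$ and an integer release time $r_j \ge 0$. It must send an integer number $d^j_{io} \ge 0$ of units from each input $i$ to each output $o$. All numbers are given in binary.

A *feasible schedule* assigns every unit of co-flow $j$ to one of the time slots $r_j+1, r_j+2, \dots$, so that no two units in the same slot share a port. The completion time $C_j$ is the last slot used by co-flow $j$. We wish to minimize $\sum_j w_j C_j$, and we write $OPT$ for the minimum.

### 1.1 Related Work

The first constant approximation ratios are due to Qiu, Stein and Zhong [12]. Ahmadi, Khuller, Purohit and Yang [2] reached 5 with release times and 4 without them by a combinatorial algorithm. They order the co-flows with a primal-dual procedure that chooses between two rules, according to whether the latest release time exceeds a threshold. They then move edges between co-flows and decompose the resulting graphs into matchings, repeating this at every release time.

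Shafiee and Ghaderi [15] obtained the same ratios with greedy list scheduling, but they solve a linear program to find the order. The algorithms of Eckl et al. [8] and Fukunaga [9] also solve linear programs. Agarwal et al. [1] showed that a primal-dual order followed by greedy scheduling gives ratio 4 for zero release times. (An extension to release times is attributed to them in [14]; we have not examined it.)

The simplest combinatorial proof of ratio 5 that we know is the one-switch case of a result of Chen [5, Section 4]. It uses list scheduling, but it keeps the threshold rule of [2] and the analysis of that rule.

Better ratios are now known through iterated LP rounding. Rohwedder and Schnaars [14] achieve 4.36 with release times and 3.415 without them, and Cherniavskii et al. [6] achieve 3.17 and 2.77.

### 1.2 Our Contributions

We give a short, self-contained proof of the two main theorems of [2].

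**Theorem 1.** *Co-flow scheduling with release times can be approximated within a factor of 5 by a deterministic, combinatorial algorithm that runs in polynomial time.*

**Theorem 2.** *If all release times are zero, the same algorithm is a 4-approximation.*

The ingredients are known. The ordering rule is that of Mastrolilli et al. [10], which [1] also uses. The bound for greedy scheduling (Lemma 1) is essentially that of [15]. The induction follows the local ratio method of Bar-Yehuda and Even [3], a standard counterpart of primal-dual analysis [4] that Mestre [11] applied to completion times in data migration. For zero release times, our argument is thus a compact version of the one in [1].

Our contribution is to show that *release times require no change to the ordering rule and no extra analysis*. Compared with [2,5], this removes the threshold and its tuning, the second ordering rule, and the invariants that relate release times to loads. It also removes the two families of dual variables and the separate charging argument for each. Both theorems follow from the single inequality

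$$\sum_j w_j\,(C_j - r_j) \;\le\; 4\cdot OPT. \tag{1}$$

### 1.3 Connection to Concurrent Open Shop

If every port may process its share of each co-flow independently of the other ports, we obtain the concurrent open shop problem, with ports as machines. The rule of [10] is a 2-approximation for that problem without release times. In our proof, this factor of 2 appears in Lemma 2. A second factor of 2 appears in Lemma 1, because a unit needs two ports at once.

## 2 Preliminaries

A co-flow with no demand contributes the same cost to every schedule, so we assume that there are none. Let $L_{p,k}$ be the number of units of co-flow $k$ that use port $p$, which may be an input or an output. For a set $J$ of co-flows, the largest port load is

$$\Delta(J) = \max_p \sum_{k \in J} L_{p,k}.$$

### 2.1 Scheduling a Single Co-flow

To *insert* co-flow $j$ into a schedule, go through its demands $d^j_{io}$ one after another. Put each unit in the earliest slot after $r_j$ in which both of its ports are idle. Insertion preserves feasibility and never moves a unit that is already scheduled.

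**Lemma 1.** *If the co-flows of $J$ are inserted into an empty schedule in any order, then $C_k - r_k \le 2\Delta(J)$ for every $k \in J$.*

*Proof.* Suppose that a unit of co-flow $k$ from $i$ to $o$ is put in slot $t$. Then each of the slots $r_k+1, \dots, t$ contains a unit that uses $i$ or $o$. There are at most $2\Delta(J)$ such units, so $t - r_k \le 2\Delta(J)$. ∎

### 2.2 A Lower Bound from a Single Port

In place of a linear programming relaxation, we use the following weak form of an inequality of Queyranne [13].

**Lemma 2.** *Let $C^*_k$ be the completion times in any feasible schedule. For a set $J$ of co-flows and a port $p$, let $L = \sum_{k\in J} L_{p,k}$. Then $\sum_{k \in J} L_{p,k}\, C^*_k \ge L^2/2$.*

*Proof.* The $L$ units of $J$ that use $p$ occupy distinct slots, so their slot numbers add up to at least $1 + 2 + \dots + L \ge L^2/2$. Exactly $L_{p,k}$ of these units belong to co-flow $k$, and each of those has slot number at most $C^*_k$. ∎

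## 3 High Level Ideas

Suppose first that the weights happen to be $w_k = L_{p,k}$, where $p$ is a busiest port. Then Lemmas 1 and 2 give (1) for *every* insertion order. For general weights, we subtract a multiple of these special weights until the weight of some co-flow drops to zero. That co-flow is inserted last, where it delays no other co-flow and costs nothing under the remaining weights. We schedule the others recursively. Since the cost of a schedule is linear in the weights, the two bounds add up.

Release times can be ignored in the ordering because Lemma 1 charges each co-flow only for its *own* release time. The analyses in [2,5] instead charge it for the largest release time up to its position in the order. Their order must therefore prevent a late co-flow from preceding important early ones, which is the purpose of the threshold. Under insertion, the early co-flows simply use the idle slots in front of the late one.

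## 4 Approximation Algorithm for Co-flow Scheduling with Release Times

### 4.1 Ordering and Scheduling the Co-flows

We call the following procedure on the set of all co-flows with their given weights. Ties are broken by smallest index.

> **Algorithm 1:** $\mathrm{Schedule}(J, w)$
>
> 1. If $J = \emptyset$, return the empty schedule.
> 2. Choose a port $p$ with $\sum_{k \in J} L_{p,k} = \Delta(J)$.
> 3. Among the co-flows $k\in J$ with $L_{p,k} > 0$, let $j$ minimize $w_k / L_{p,k}$. Set $\theta = w_j / L_{p,j}$.
> 4. Set $w'_k = w_k - \theta L_{p,k}$ for all $k \in J$.
> 5. Insert $j$ into $\mathrm{Schedule}(J \setminus \{j\}, w')$ and return the result.

### 4.2 Analysis

Fix an optimal schedule for the whole instance, and let $C^*_k$ be its completion times. These stay fixed while $J$ and $w$ vary below.

**Lemma 3.** *For every set $J$ of co-flows and all weights $w \ge 0$, the completion times $C_k$ in $\mathrm{Schedule}(J,w)$ satisfy*

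$$\sum_{k \in J} w_k\,(C_k - r_k) \;\le\; 4 \sum_{k \in J} w_k\, C^*_k .$$

*Proof.* We use induction on $|J|$, the case $J=\emptyset$ being trivial. The choice of $j$ ensures that $\theta \ge 0$, $w' \ge 0$ and $w'_j = 0$. Inserting $j$ changes no other completion time, so the induction hypothesis for $J\setminus\{j\}$ and $w'$ gives

$$\sum_{k \in J} w'_k\,(C_k - r_k) \;\le\; 4 \sum_{k \in J} w'_k\, C^*_k . \tag{2}$$

Since $\sum_{k\in J} L_{p,k} = \Delta(J)$, Lemmas 1 and 2 give

$$\sum_{k \in J} L_{p,k}\,(C_k - r_k) \;\le\; 2\Delta(J)^2 \;\le\; 4 \sum_{k \in J} L_{p,k}\, C^*_k . \tag{3}$$

As $w_k = w'_k + \theta L_{p,k}$, adding $\theta$ times (3) to (2) proves the claim. ∎

Demands may be exponentially large in the input size, so we also check that units need not be placed one by one.

**Lemma 4.** *Algorithm 1 can be implemented in time polynomial in the binary size of the input.*

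*Proof.* Let $F$ be the number of nonzero demands $d^j_{io}$, and let $\Delta$ be the largest port load of the whole instance.

Store the schedule as a list of consecutive time intervals, the last one unbounded, such that the same transfers run throughout each interval. Insertion gives a demand $d^j_{io}$ the first $d^j_{io}$ slots after $r_j$ in which $i$ and $o$ are both idle. To find them, cut the list at $r_j$ and scan forward. Take the intervals in which both ports are idle until the demand is met, cutting the last one if necessary. Each demand makes at most two cuts. All insertions together therefore take $F$ scans of at most $2F+1$ intervals. By Lemma 1, every cut is at an integer no larger than $\max_k r_k + 2\Delta$.

Steps 2–4 are executed $n$ times and use polynomially many arithmetic operations. Scale the initial weights to integers. Each execution of step 4 multiplies a common denominator of the weights by $L_{p,j} \le \Delta$, so this denominator never exceeds $\Delta^n$. The weights stay nonnegative and never increase, so they too have polynomially many bits. ∎

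*Proof of Theorems 1 and 2.* Algorithm 1 is deterministic and combinatorial, and it returns a feasible schedule in polynomial time by Lemma 4. Lemma 3, applied to all co-flows with their given weights, is inequality (1):

$$\sum_j w_j C_j \;\le\; \sum_j w_j r_j + 4\cdot OPT.$$

Since $r_j \le C^*_j$ for every $j$, the right-hand side is at most $5\cdot OPT$. If all release times are zero, it equals $4\cdot OPT$. ∎
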